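# Deterministic Parsimonious Intention Revision Needs Linear Memory to Avoid Livelock

Claude

*Autonomous unpublished manuscript*

## Abstract

In Shoham's database perspective, a planner hands its intentions to a database one at a time. We ask whether a planner that keeps resubmitting the intentions of a coherent plan, while the beliefs stay fixed, eventually has the whole plan accepted. We show that no revision operator satisfying the postulates of van Zee and Doder guarantees this, once there are two actions and six time points. The obstacle is their parsimony postulate. For beliefs whose conflicts are triples with one intention in common, we prove a representation theorem: acceptance can be guaranteed exactly when the conflicts come from a partial order. We then give the database a private memory. With at least two actions and $t$ time points, a deterministic parsimonious database needs $\Theta(t)$ bits in the worst case over beliefs. No memory is needed if the planner watches the database and resubmits in a suitable order.

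## 1 Introduction

Logics of intention revision describe what an agent should give up when a new commitment clashes with its old ones [Icard et al., 2010; Grant et al., 2010; van Zee et al., 2020]. In the *database perspective* of Shoham [2009], this is the job of a database that serves a planner. The planner is a black box that supplies beliefs and time-indexed actions, and the database keeps them coherent. Van Zee and Doder [2016] give twelve AGM-style postulates for such a database. One of them says that a new intention is adopted whenever it is coherent on its own. Another, *parsimony*, says that no intention is dropped without need.

These postulates speak about a single intention, but a planner works with plans. To make room for the second step of a plan, the database may drop the first step and keep a leftover from an abandoned plan. The obvious response is to submit the first step again. In this paper we ask whether this works: *can the database be designed so that a planner that keeps resubmitting a coherent plan always gets it accepted?* We call such a database *live*. To our knowledge the question has not been studied. The existing representation theorems do not settle it, since they leave the choice of the dropped intentions to an arbitrary selection function.

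We obtain three results, all for deterministic databases with fixed beliefs. The negative ones assume at least two actions.

1. Liveness is inconsistent with the twelve postulates, although it is consistent with the eleven other than parsimony. Six intentions suffice for a counterexample. This follows from a representation theorem that, for a class of beliefs, relates live operators to partial orders.
2. Memory restores liveness, and linearly much is needed. One bit per time point always suffices. For some beliefs, every live parsimonious database needs $\Omega(t)$ bits besides its beliefs and intentions.
3. Some operator satisfying all twelve postulates lets a cooperative planner install any coherent plan with $O(t^2)$ submissions.

After the preliminaries, we devote one section to each result.

## 2 Preliminaries: Submitting Plans to the Database

We recall what we need from van Zee and Doder [2016], and then define liveness.

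### 2.1 Beliefs, Intentions and Postulates

Let $\mathsf{Act}$ be a finite set of deterministic actions. A model of the logic PAL-P is a tree of states with a distinguished path, whose edges are labelled by actions. There is an atom $post(a)$ for each action and an atom $pre(\bar a)$ for each nonempty action sequence. Models satisfy four conditions:

- (M1) $post(a)$ holds at the end of every $a$-edge.
- (M2) If $pre(a)$ holds in a state, then an $a$-edge leaves that state.
- (M3) If $pre(\bar a,b)$ holds in a state, then so does $pre(\bar a)$.
- (M4) If $pre(a,\bar b)$ holds in a state, then an $a$-edge leads from it to a state where $pre(\bar b)$ holds.

Atoms in formulas carry a time index, and $\Diamond_0\varphi$ says that $\varphi$ holds on some path of the tree. *Strong beliefs* are Boolean combinations of such formulas.

We fix a horizon $t$. An *intention* is a pair $(a,s)$ with $a\in\mathsf{Act}$ and $0\le s<t$. Let $I$ be a set of intentions with distinct times, of which $s$ is the first and $s'$ the last. Then

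$$Cohere(I)=\Diamond_0\bigvee pre(a_s,\dots,a_{s'})_s ,$$

where the disjunction ranges over the sequences that agree with $I$. We put $Cohere(\emptyset)=\top$, and $Cohere(I)=\bot$ if $I$ has two intentions with the same time. The set $I$ is *coherent* with a strong belief $\psi$ if $\psi\wedge Cohere(I)$ is satisfiable.

A revision operator maps an agent $(\psi,I)$ and an input $(\varphi,i)$ to an agent $(\psi',I')$. We assume that $\varphi$ is satisfiable. Postulates (P1)–(P6) are those of Katsuno and Mendelzon [1991] for $\psi'$. In particular, (P2) says that $\psi'\equiv\psi\wedge\varphi$ if this formula is satisfiable. In the remaining postulates, coherence is with $\psi'$.

- (P7) $I'$ is coherent.
- (P8) If $\{i\}$ is coherent, then $i\in I'$.
- (P9) If $I\cup\{i\}$ is coherent, then $I\cup\{i\}\subseteq I'$.
- (P10) $I'\subseteq I\cup\{i\}$.
- (P11) $I'$ depends only on $I$, $i$ and the equivalence class of $\psi'$.
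- (P12) No $I''$ with $I'\subsetneq I''\subseteq I\cup\{i\}$ is coherent.

A *conflict* is a minimal incoherent set of intentions. The first lemma shows that beliefs can express any pattern of conflicts.

**Lemma 1.** *(a) Subsets of coherent sets are coherent.*

*(b) Let $a\neq b$ be actions, let $V\subseteq\{(a,s)\mid s<t\}$, and let $\mathcal E$ be a family of nonempty subsets of $V$. A set $I\subseteq V$ is coherent with the strong belief $\psi_{\mathcal E}=\bigwedge_{E\in\mathcal E}\neg Cohere(E)$ iff $I$ contains no member of $\mathcal E$.*

*Proof.* (a) Suppose that $pre(a_s,\dots,a_{s'})$ holds in some state at time $s$. By (M4) we can remove actions from the front while moving along the tree, and by (M3) we can remove actions from the back. So $Cohere(I)$ implies $Cohere(I')$ for all $I'\subseteq I$.

(b) If $I$ contains some $E\in\mathcal E$, then it is incoherent by (a). Otherwise, take the tree with a single path, which performs $a$ at the times of $I$ and $b$ at all other times. Make $pre(\bar c)$ true in a state iff the path continues from there with $\bar c$, and make postconditions true as (M1) requires. This is a model. For $E\subseteq V$, it satisfies $Cohere(E)$ iff $E\subseteq I$. Hence it satisfies $\psi_{\mathcal E}\wedge Cohere(I)$. ∎

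### 2.2 Live Databases

From now on we fix a satisfiable $\psi$ and a set $V$ of intentions that are each coherent on their own. To *submit* $i\in V$ is to revise by $(\top,i)$. All sets of intentions below are subsets of $V$.

**Definition 1 (Table).** Let $I$ be coherent. An *outcome* of submitting $i$ to $I$ is a maximal coherent subset of $I\cup\{i\}$ that contains $i$. A *table* $\sigma$ selects an outcome for every coherent $I$ and every $i\in V$. Its *row* $\sigma_I$ is the list of its choices at $I$.

**Lemma 2.** *Every operator satisfying (P1)–(P12) handles submissions according to a table, and every table arises from such an operator.*

*Proof.* By (P2), submissions leave the beliefs equivalent to $\psi$. By (P7), (P8), (P10) and (P12), the new intention set is an outcome. By (P11), it depends only on $I$ and $i$.

Conversely, revise beliefs by any operator satisfying (P1)–(P6). Use the given table when $\psi'\equiv\psi$, $I\subseteq V$ is coherent and $i\in V$. For each other choice of $I$, $i$ and the class of $\psi'$, fix a maximal coherent subset of $I\cup\{i\}$ that contains $i$ if $\{i\}$ is coherent. Then (P7)–(P12) hold. ∎

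We also allow the database to remember part of its history.

**Definition 2 (Parsimonious Database).** A *parsimonious database* has a finite set $Q$ of memory states. Its *configurations* are the pairs $(I,q)$ with $I$ coherent and $q\in Q$. A function maps each configuration $(I,q)$ and each $i\in V$ to a configuration $(I',q')$, where $I'$ is an outcome of submitting $i$ to $I$. A configuration is *reachable* if submissions lead to it from a fixed initial configuration $(\emptyset,q_0)$.

A table is the case $|Q|=1$. The update function may depend on $\psi$ in any way, and we put no limit on its computational cost. Every coherent $I$ occurs in a reachable configuration, as we see by submitting its members one by one.

**Definition 3 (Liveness).** A *plan* is a coherent set $J$. It is *accepted* when $J\subseteq I$. A database is *live* if, from every reachable configuration, every plan $J$ is eventually accepted under every sequence of submissions from $J$ in which each member of $J$ occurs infinitely often.

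By (P9), an accepted plan stays accepted as long as only its members are submitted. A *round* is a block of consecutive submissions from $J$ that includes every member of $J$. We call the members of $I\setminus J$ *leftovers*. A dropped leftover never returns.

A submission is *effective* if the submitted intention is not in the database. A *cycle within $W$* is a nonempty sequence of effective submissions from $W$ that leads from a reachable configuration back to itself. A *livelock* is a cycle within a plan.

**Lemma 3.** *A live database has no livelock. A table without a livelock is live.*

*Proof.* Given a livelock, let $J$ be the set of intentions submitted in it. This is a plan by Lemma 1(a). Repeat the livelock forever. Every member of $J$ is submitted infinitely often, and before each step some member of $J$ is missing. So the database is not live.

Conversely, suppose that a table never accepts $J$ under a sequence as in Definition 3. Then infinitely many submissions are effective, and the others change nothing. As there are finitely many coherent sets, there is a cycle within $J$. ∎

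**Example 1 (Running Example).** An agent considers three trips $i_0,i_1,i_2$ and can afford any two. The only conflict is $\{i_0,i_1,i_2\}$. Suppose that the database ranks the three pairs and always selects the better outcome, and that the two best pairs are $\{i_0,i_2\}$ and $\{i_1,i_2\}$. Then

$$\{i_0,i_2\}\xrightarrow{i_1}\{i_1,i_2\}\xrightarrow{i_0}\{i_0,i_2\}$$

is a livelock within the plan $\{i_0,i_1\}$. By symmetry, every ranking fails. Still, there is a live table: when the third trip $i_k$ is submitted, drop $i_{k+1}$, with indices modulo 3. The only cycle of this table submits all three trips, and these do not form a plan.

In three situations there is no difficulty.

**Proposition 1.** *(a) If all conflicts have two elements, then every parsimonious database accepts every plan within one round.*

*(b) Every parsimonious database accepts within two rounds every plan that has an intention for each time $s<t$.*

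*(c) Some operator satisfying (P1)–(P11) accepts every plan within two rounds.*

*Proof.* (a) Submitting $i\in J$ drops exactly the intentions that form a conflict with $i$. None of these is in $J$.

(b) Submitting $(a,s)$ removes any leftover with time $s$. After the first round $I\subseteq J$, so the second round drops nothing.

(c) Use the *flush rule*: $I'=I\cup\{i\}$ if this set is coherent, otherwise $I'=\{i\}$ if this set is coherent, and otherwise $I'=\emptyset$. It satisfies (P7)–(P11). If the first round drops nothing, then $J$ is accepted. Otherwise $I\subseteq J$ from the first drop on, so the second round drops nothing. ∎

So the problem concerns larger conflicts, partial plans and parsimony. Partial plans are the normal case in the planning theory of Bratman [1987].

## 3 Revision without Memory

We study beliefs in which one intention $h$ makes certain pairs of other intentions incompatible. For instance, $h$ may use up part of a budget.

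**Definition 4 (Hub Beliefs).** Assume $|\mathsf{Act}|\ge2$, and let $G$ be a graph with fewer than $t$ vertices. Identify its vertices, and one further element $h$, with intentions for the same action at distinct times. Let $V$ consist of these intentions. The belief $\psi_G$ is given by Lemma 1(b), with a conflict $\{h,v,w\}$ for each edge $vw$ of $G$.

The coherent sets are the sets of vertices, and the independent sets of $G$ with $h$ added. We write $hv$ for $\{h,v\}$, and similarly for other sets.

### 3.1 Local Consequences of Liveness

We record some choices of a table by numbers in $\{0,1\}$. For an edge $vw$:

- $x(v,w)=1$ if submitting $w$ to $hv$ gives $hw$. Otherwise the result is $vw$.
- $y(v,w)=1$ if submitting $h$ to $vw$ gives $hw$. Otherwise the result is $hv$.

Thus $y(v,w)+y(w,v)=1$.

Now let $u,v,w$ be an *induced path*: $u\ne w$, the pairs $uv$ and $vw$ are edges, and $uw$ is not. The maximal coherent subsets of $huvw$ are $huw$, $uvw$ and $hv$. For this path:

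- $c=1$ if submitting $v$ to $huw$ gives $hv$. Otherwise the result is $uvw$.
- $d=1$ if submitting $h$ to $uvw$ gives $hv$. Otherwise the result is $huw$.

**Lemma 4.** *Each inequality below holds for every table that has no cycle within the plan next to it.*

| | Applies to | Plan | Inequality |
|---|---|---|---|
| (C1) | edge $vw$ | $vw$ | $x(v,w)+x(w,v)\le1$ |
| (C2) | edge $vw$ | $hw$ | $y(w,v)\le x(v,w)$ |
| (C3) | induced path $u,v,w$ | $hv$ | $1\le c+d$ |
| (C4) | induced path $u,v,w$ | $uvw$ | $c\le(1-x(v,u))(1-x(v,w))$ |
| (C5) | induced path $u,v,w$ | $huw$ | $d\le x(v,u)\,x(v,w)$ |

*Proof.* If (C4) fails, we may assume by symmetry that $c=1$ and $x(v,u)=1$. If (C5) fails, we may assume that $d=1$ and $x(v,u)=0$. The five failures give the following cycles.

$$
\begin{aligned}
\text{(C1)}\quad& hv\xrightarrow{w}hw\xrightarrow{v}hv\\
\text{(C2)}\quad& hv\xrightarrow{w}vw\xrightarrow{h}hv\\
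\text{(C3)}\quad& huw\xrightarrow{v}uvw\xrightarrow{h}huw\\
\text{(C4)}\quad& hv\xrightarrow{u}hu\xrightarrow{w}huw\xrightarrow{v}hv\\
\text{(C5)}\quad& hv\xrightarrow{u}uv\xrightarrow{w}uvw\xrightarrow{h}hv
\end{aligned}
$$

The middle steps of the last two cycles are forced, because the enlarged set is coherent. ∎

### 3.2 Representation Theorem

A graph is a *comparability graph* if, for some strict partial order on its vertices, the edges are exactly the comparable pairs.

**Theorem 1 (Representation Theorem).** *There is a live table for $\psi_G$ iff $G$ is a comparability graph. More precisely:*

1. *For a live table, put $v\prec w$ iff $vw$ is an edge and $x(v,w)=1$. Then $\prec$ is a strict partial order with comparability graph $G$.*
2. *Every strict partial order with comparability graph $G$ arises in this way.*

*Proof.* (1) By Lemma 3, all inequalities of Lemma 4 hold. Adding (C2) for both directions of an edge gives $x(v,w)+x(w,v)\ge1$. Together with (C1), this shows that exactly one of $v\prec w$ and $w\prec v$ holds.

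On an induced path $u,v,w$, conditions (C3)–(C5) give

$$(1-x(v,u))(1-x(v,w))+x(v,u)\,x(v,w)\ge1,$$

and hence $x(v,u)=x(v,w)$.

Now let $u\prec v\prec w$. Then $x(v,u)=0$ and $x(v,w)=1$. So $u\neq w$, and $u,v,w$ is not an induced path, which means that $uw$ is an edge. If $w\prec u$, then

$$hu\xrightarrow{v}hv\xrightarrow{w}hw\xrightarrow{u}hu$$

is a cycle within the plan $uvw$. Hence $u\prec w$.

(2) We specify the outcome when $I\cup\{i\}$ is incoherent.

- If $i=h$, keep $h$ and the $\prec$-minimal elements of $I$.
- If $i$ is a vertex $v$, then $I=A\cup\{h\}$ for an antichain $A$. The members of $A$ comparable with $v$ are all below $v$ or all above $v$. If they are below, drop them. If they are above, drop $h$.

These are outcomes, and $x(v,w)=1$ iff $v\prec w$. Suppose that there is a cycle within a plan $W$. Every intention dropped in the cycle is also submitted in it, and so belongs to $W$.

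Suppose first that $h$ is never dropped. Then $h$ is absent throughout or present throughout. If it is absent, each step enlarges the database. If it is present, each step adds a vertex $v$ that is not below any stored vertex, and drops only vertices below $v$. So the downward closure of the stored vertices grows strictly. Neither can happen in a cycle.

So at some step $h$ is dropped, on submitting a vertex $v$ that is below a stored vertex $w$. Nothing is dropped until $h$ is submitted again. At that point $w$ is not minimal, so it is dropped. Thus $h,v,w\in W$, although these form a conflict. There is therefore no livelock, and the table is live by Lemma 3. ∎

**Corollary 1 (Impossibility).** *Let $|\mathsf{Act}|\ge2$ and $t\ge6$. There is a satisfiable strong belief $\psi$ for which no operator satisfying (P1)–(P12) is live. Indeed, for every such operator there are a coherent $I$ and a plan of two or three intentions that, starting from $(\psi,I)$, is never accepted when its members are submitted over and over in a suitable fixed order.*

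*Proof.* Let $G$ be the cycle on five vertices. Every orientation of $G$ has a directed path of two edges, and the ends of this path are not adjacent. So $G$ is not a comparability graph. The proof of Theorem 1(1) excludes only cycles that submit two or three intentions once each. Hence every table for $\psi_G$ has such a livelock. Now apply Lemma 2. ∎

## 4 Revision with Memory

Corollary 1 leaves room for cheap repairs. The database might keep a counter, or remember the last few submissions. We show that such repairs cannot work for all beliefs.

**Theorem 2 (Memory Theorem).**

*(a) For all $t$, $\psi$ and $V$, some parsimonious database with $t$ bits of memory accepts every plan within two rounds.*

*(b) Let $|\mathsf{Act}|\ge2$ and $t\ge7$. There are $\psi$ and $V$ such that every live parsimonious database has*

$$\log_2|Q|\ \ge\ 10^{-7}\lfloor t/7\rfloor .$$

*Moreover, each conflict in $V$ consists of three intentions within seven consecutive time points.*

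*Proof of (a).* The database marks a subset $P\subseteq I$. One bit per time point suffices, since $I$ has at most one intention for each time. When $i$ is submitted, update $P$ to $P'$ by the flush rule, and let $I'$ be a maximal coherent subset of $I\cup\{i\}$ that contains $P'$. This is an outcome, because $i\in P'$. By the proof of Proposition 1(c), after two rounds $J\subseteq P\subseteq I$. ∎

For (b) we place many copies of a counterexample side by side. The difficulty is that the database can share its memory among the copies, and can use the contents of one copy as memory for another. To handle this, we need an impossibility proof of a special form: a sum of inequalities in which every term reads a single row of the table.

### 4.1 An Additive Impossibility Proof

Let $G$ consist of a triangle $v_1v_2v_3$ and three pendant edges $v_kz_k$. The belief $\psi_G$ concerns seven intentions. Let $\mathcal K$ be the family of its coherent sets. There are 64 without $h$ and 20 with $h$, so $|\mathcal K|=84$.

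**Lemma 5.** *There are plans $W_1,\dots,W_{26}$ and functions*

$$F_e(\sigma)=\sum_{S\in\mathcal K}f_{e,S}(\sigma_S),\qquad e=1,\dots,26,$$

*where each $f_{e,S}$ takes values in $[-1,1]$, such that for every table $\sigma$ for $\psi_G$:*

1. *if $\sigma$ has no cycle within $W_e$, then $F_e(\sigma)\ge0$;*
2. *$\sum_{e=1}^{26}F_e(\sigma)\le-1$.*

*Proof.* Write $x_{kl}=x(v_k,v_l)$ and $x_{k*}=x(v_k,z_k)$. For given $k$, let $l$ and $m$ denote the other two indices. We use three groups of functions.

*First group.* For each of the six ordered pairs $(v,w)$ in the triangle, take $x(v,w)-y(w,v)$ with the plan of (C2). These six functions sum to

$$\sum_k(x_{kl}+x_{km})-3 .$$

*Second group.* For each of the six induced paths $v_l,v_k,z_k$ with $l\neq k$, take the three functions

$$c+(d-1),\qquad (1-x_{kl})(1-x_{k*})-c,\qquad x_{kl}x_{k*}-d,$$

with the plans of (C3), (C4) and (C5). The three functions of one path sum to $-|x_{kl}-x_{k*}|$.

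*Third group.* Take two copies of

$$\sum_k\left(\tfrac13-x_{kl}x_{km}\right),$$

with the plan $v_1v_2v_3$.

This gives $6+18+2=26$ functions. Each is a sum of terms in $[-1,1]$ that read one row each, and different terms of a function read different rows. For instance, $x_{kl}x_{km}$ and $x_{kl}x_{k*}$ both read only the row at $hv_k$. We let $f_{e,S}=0$ for the rows that $F_e$ does not read.

Claim 1 for the first two groups is Lemma 4. If the function in the third group is negative, then two of its three products equal 1. This violates (C1) on an edge of the triangle, and so gives a cycle within $v_1v_2v_3$.

For claim 2, note that $x_{kl}+x_{km}-2x_{kl}x_{km}=|x_{kl}-x_{km}|$. The sum of all 26 functions is therefore

$$-1+\sum_k\Big(|x_{kl}-x_{km}|-|x_{kl}-x_{k*}|-|x_{km}-x_{k*}|\Big),$$

which is at most $-1$ by the triangle inequality. ∎

### 4.2 The Lower Bound

We use the following standard consequence of Hoeffding's lemma [Boucheron et al., 2013, Chapter 2]. Suppose that each $X_q$, for $q\in Q$, is a sum of $g$ independent random variables with values in $[-1,1]$. Then

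$$\mathbb E\max_{q\in Q}\,(X_q-\mathbb EX_q)\le\sqrt{2g\ln|Q|}. \tag{1}$$

The variables $X_q$ need not be independent of each other.

*Proof of Theorem 2(b).* Let $g=\lfloor t/7\rfloor$. By Lemma 1(b), we can place $g$ copies of the conflicts of Section 4.1 on disjoint blocks of seven consecutive time points. A coherent set is then a tuple $I=(I_1,\dots,I_g)\in\mathcal K^g$.

Take a live parsimonious database with memory states $Q$. By maximality of outcomes, a submission in block $j$ leaves the other blocks unchanged, and acts on block $j$ by an outcome for $\psi_G$. So each configuration $(I,q)$ determines a row at $I_j$ for $\psi_G$, which we denote by $r_j(I,q)$.

*Step 1: choosing one memory state for each intention set.* For $\mathbf e=(e_1,\dots,e_g)\in\{1,\dots,26\}^g$, let $J_{\mathbf e}$ be the plan that equals $W_{e_j}$ in block $j$. For a reachable configuration $(I,q)$, let $\ell_{\mathbf e}(I,q)$ be the greatest length of a sequence of effective submissions from $J_{\mathbf e}$ that starts there. This length is finite, since there are finitely many configurations and, by Lemma 3, no cycle within $J_{\mathbf e}$.

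For each coherent $I$, choose $q_{\mathbf e}(I)$ to minimize $\ell_{\mathbf e}(I,q)$ among the reachable configurations $(I,q)$. Call the minimum $\rho_{\mathbf e}(I)$. If an effective submission from $J_{\mathbf e}$ leads from $(I,q_{\mathbf e}(I))$ to $(I',q')$, then

$$\rho_{\mathbf e}(I')\le\ell_{\mathbf e}(I',q')<\ell_{\mathbf e}(I,q_{\mathbf e}(I))=\rho_{\mathbf e}(I). \tag{2}$$

*Step 2: the chosen memory states have nonnegative average score.* Define the score

$$X(\mathbf e,I,q)=\sum_{j=1}^g f_{e_j,I_j}\big(r_j(I,q)\big).$$

Fix $\mathbf e$, a block $j$, and the contents of all other blocks. As $I_j$ ranges over $\mathcal K$, the rows $r_j(I,q_{\mathbf e}(I))$ form a table $\sigma$ for $\psi_G$. By (2), every effective submission from $W_{e_j}$ in this table decreases $\rho_{\mathbf e}$. So $\sigma$ has no cycle within $W_{e_j}$, and $F_{e_j}(\sigma)\ge0$ by Lemma 5(1).

Now let $\mathbf e$ and $I$ be independent and uniformly distributed. Averaging the last inequality over $\mathbf e$ and over the other blocks, and summing over $j$, gives

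$$0\le\mathbb E\,X(\mathbf e,I,q_{\mathbf e}(I))\le\mathbb E\max_{q\in Q}X(\mathbf e,I,q). \tag{3}$$

*Step 3: a small memory forces a negative average score.* For $S\in\mathcal K$ let

$$\mu(S)=\max_r\frac1{26}\sum_{e=1}^{26}f_{e,S}(r),$$

where $r$ ranges over the possible rows at $S$. Maximizing rows, one for each $S$, form a table. So Lemma 5(2) gives $\sum_S\mu(S)\le-1/26$, and hence

$$\mathbb E\,\mu(I_j)\le-\frac1{26\cdot84}=-\frac1{2184}.$$

Fix $I$ and $q$. The rows $r_j(I,q)$ do not depend on $\mathbf e$. Therefore $X(\mathbf e,I,q)$ is a sum of $g$ independent variables with values in $[-1,1]$, and its mean is at most $\sum_j\mu(I_j)$. Applying (1) for each $I$, and then averaging over $I$, we get

$$\mathbb E\max_{q\in Q}X(\mathbf e,I,q)\le-\frac g{2184}+\sqrt{2g\ln|Q|}.$$

With (3), this gives $\ln|Q|\ge g/(2\cdot2184^2)\ge10^{-7}g$. The same bound follows for $\log_2|Q|$. ∎

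We have not tried to optimize the constant. By Lemma 3, the conclusion holds even if the planner only ever submits intentions that are missing, since the proof uses only the absence of livelocks.

## 5 Revision with a Cooperative Planner

Liveness requires success under every order of resubmission. We now show that one operator without memory lets a planner succeed by choosing the order well.

Fix a cyclic order on $V$. For an incoherent set $U$, let $R(U)$ be the union of the conflicts contained in $U$.

**Definition 5 (Rotation Table).** Suppose that $I$ is coherent and $U=I\cup\{i\}$ is not. Let $u$ be the first member of $R(U)\setminus\{i\}$ after $i$ in the cyclic order. Choose a conflict $C\subseteq U$ with $u\in C$, and extend $C\setminus\{u\}$ to a maximal coherent subset $I'$ of $U$.

Every conflict in $U$ contains $i$ and at least one other intention. So $u$ exists, $i\in I'$, and $I'$ is an outcome that drops $u$. By maximality, every dropped intention lies in $R(U)$. Hence $u$ is the first dropped intention after $i$, and the planner can identify it.

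**Example 2 (Continued).** For the three trips, the rotation table is the live table of Example 1. By Corollary 1, rotation is not live for all beliefs.

The *cooperative planner* acts as follows. If its last submission $i$ dropped members of $J$ and no leftover, it resubmits the first dropped intention after $i$. Otherwise it submits any missing member of $J$.

**Theorem 3.** *For all $\psi$ and $V$, the rotation table accepts every plan $J$ of the cooperative planner, from every coherent $I$, within $(2|I\setminus J|+1)\,|J|$ submissions.*

*Proof.* Once there are no leftovers, $|J|$ submissions suffice. So it is enough to show that, from the start and after each drop of a leftover, within $2|J|$ submissions either $J$ is accepted or a leftover is dropped.

Such a phase begins with at most $|J|$ submissions that drop nothing. If $J$ is not accepted by then, let $i_1$ be the first submission that drops something. Let $i_2,\dots,i_n$ be the submissions that follow it within the phase, up to any given point. Let $U_k$ be the set of stored intentions just before $i_k$ is submitted, with $i_k$ added.

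For $k<n$, the intention $i_{k+1}$ was dropped from $U_k$. So $U_{k+1}\subseteq U_k$, and $U_{k+1}$ is incoherent by maximality. Thus each of these submissions drops something, and the phase can end only with the drop of a leftover.

The set $U_n$ contains a conflict. Since $J$ is coherent, this conflict contains a leftover $z$, and $z\in R(U_k)$ for all $k\le n$. For $k<n$, the intention $i_{k+1}$ is the first member of $R(U_k)\setminus\{i_k\}$ after $i_k$, and it differs from $z$. So it lies strictly between $i_k$ and $z$. It follows that $i_1,\dots,i_n$ are distinct members of $J$, and $n\le|J|$. ∎

Since $|I|,|J|\le t$, the bound is $O(t^2)$. By Lemma 2, it is achieved by an operator satisfying (P1)–(P12).

The same construction shows that determinism matters in Theorem 2(b). Suppose that the database draws $u$ uniformly from $R(U)\setminus\{i\}$. This set has at most $t$ members and contains a leftover. So each submission from $J$ that drops something drops a leftover with probability at least $1/t$. Almost surely there are only finitely many such submissions, and the next round then completes the plan.

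## 6 Related Work

Postulates (P7)–(P10) go back to Icard et al. [2010]. Van Zee and Doder [2016] add (P12), which they relate to the parsimony requirement of Grant et al. [2010]. Van Zee et al. [2020] extend the framework to iterated revision over epistemic states, in the style of Darwiche and Pearl [1997]. Proposition 1(c) and Corollary 1 show that adding (P12) has a cost that appears only under iteration. Theorem 2 measures this cost for any finite additional state, however that state is interpreted.

Outcomes correspond to maxichoice revision of belief bases [Alchourrón and Makinson, 1982]. Our results transfer to that setting: represent each intention $v$ by the sentence $p_v\wedge\chi$, where $\chi$ says that the atoms of no conflict are all true. Revision by a set of sentences and its relation to revision by single sentences are studied by Chandler and Booth [2025] and by Rudolph and Sauerwald [2026]. We ask only for eventual success under unlimited repetition. Kelly [1999] and Baltag et al. [2019] study whether iterated revision converges to the truth. Kelly's tension between remembering and predicting is close in spirit to our question, but concerns the revision of plausibility rankings.

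If the coherent sets are those of size at most $k$, then intention revision is paging. Our flush rule is the flush-when-full algorithm [Karlin et al., 1988], and Theorem 2(a) adapts marking [Fiat et al., 1991]. Random eviction as a substitute for memory is due to Raghavan and Snir [1994]. We claim no novelty for these devices. The lower bound shows that, for general conflicts, the memory used by marking is optimal up to a constant factor, even when only termination is required.

Liveness is a Muller condition on the submissions. Dziembowski et al. [1997] determine the memory needed for such conditions in the worst case over all game graphs. Their lower bounds do not apply directly here, because the postulates fix the game graph. Finally, the equation $x(v,u)=x(v,w)$ in the proof of Theorem 1 is the forcing relation of Gallai [1967], and our two graphs are standard examples of graphs without a transitive orientation.

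## 7 Conclusion

We have shown that the postulates for intention revision guarantee the success of each coherent intention, but rule out the corresponding guarantee for plans. A designer who wants that guarantee can give up parsimony, randomize, rely on a cooperative planner, or add memory. For a deterministic parsimonious database, the worst-case amount of memory is linear in the horizon.

Three questions remain open. Theorem 1 decides which hub beliefs admit a live operator, and we do not have such a characterization for all beliefs. We also do not know whether liveness without memory is possible if the database may drop a bounded number of intentions beyond what is needed. Finally, our lower bound lets the planner repeat an intention before submitting all the others, and we do not know how much memory is needed against planners that cycle through a list without repetitions.
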